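# Minimax-Optimal Kernel Learning for Multi-Population Aware Maximum Mean Discrepancy without a Variance Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-generated texts can be detected with a kernel trained to separate them from human-written ones. The MMD-MP method of Zhang et al. (2024) trains this kernel by maximizing an estimated signal-to-noise ratio $J$. Its guarantee is a uniform error of order $n^{-1/3}$, up to logarithms, for IID data, finitely many parameters and kernels whose variance is at least $s^2$. For a related criterion, the rate was recently improved to $\sqrt{\log n/n}$. In this paper, we prove a bound that requires none of the three restrictions. For a Lipschitz class with $D$ parameters and kernels bounded by $\nu$, it gives the error
$$\frac{\nu}{s}\min\Big\{1,\ \frac{\nu}{s}\sqrt{\frac{D\log(2+LR/\nu)+\log(1/\delta)}{n}}\Big\},$$
where $L$ is the Lipschitz constant, $R$ the parameter radius and $1-\delta$ the confidence level. We show that no estimator improves on this by more than an absolute constant. More generally, we determine the minimax rate at every signal level, both for estimating $J$ and for selecting a kernel. One objective attains the selection rate without knowing the variance floor or the signal level. The upper bounds allow dependent sentences and any number of text populations, and they are independent of width for norm-bounded deep kernels.

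## 1 Introduction

Large language models (LLMs) produce machine-generated texts (MGTs) that are hard to tell from human-written texts (HWTs). One way to detect them is to learn a kernel under which the two distributions have a large *maximum mean discrepancy* (MMD). Liu et al. (2020) learn deep kernels by maximizing the ratio of the squared MMD to its standard deviation, a method known as MMD-D. Zhang et al. (2024) adapt it to MGTs from several LLMs by dropping the within-MGT term, which gives MMD-MP.

Both methods are justified by uniform convergence of the empirical ratio, at rate $n^{-1/3}$ up to logarithms. Leman et al. (2026) showed, for a cross-statistic version of the ratio, that the exponent $1/3$ is not intrinsic. The table compares these bounds for IID data, $\nu=1$ and fixed confidence.

| Result | Uniform error over kernels with variance at least $s^2$ |
|---|---|
| Liu et al. (2020); Zhang et al. (2024, Theorem 1) | $s^{-2}n^{-1/3}\big(\sqrt{D\log(Rn)}+L+1/s\big)$ |
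| Leman et al. (2026, Appendix B) | $\sqrt{D\log(Rn)/n}$, for fixed $s$ and $L$ |
| This paper, upper and lower bound | $\min\big\{s^{-1},\ s^{-2}\sqrt{D\log(2+LR)/n}\big\}$ |

*However*, a better rate on this set of kernels does not by itself justify training. The set depends on the unknown distributions, whereas the optimizer searches the whole class. Sentences in one paragraph are dependent, and $D$ is usually much larger than $n$. We address these points together. Our contributions are:

1) We prove a uniform bound with **no variance floor** for general kernel classes and for dependent, heterogeneous data (Theorem 1). It is independent of width for norm-bounded deep kernels (Corollary 2).

2) We give an objective whose **unconstrained maximizer** satisfies an oracle inequality involving only the variance of the comparison kernel (Theorem 2).

3) We prove **matching lower bounds** for estimation and selection, jointly in $n,D,L,R,\nu,s,\delta$ and the signal level (Theorem 3). The rate in the table is also minimax for MMD-D.

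## 2 Preliminaries and Motivations

### 2.1 Preliminaries

**Training criterion.** For pairs $z=(x,y)$ and $z'=(x',y')$ in $\mathcal X^2$, and kernels $k_\omega$ indexed by $\omega\in\Omega$, let
$$h_\omega(z,z')=k_\omega(x,x')-k_\omega(x,y')-k_\omega(y,x').$$
MMD-D adds $k_\omega(y,y')$ to this expression. All our upper bounds hold for both choices. For independent $Z,Z'$ with law $\Pi$, usually $\mathbb P\otimes\mathbb Q$, put
$$\eta_\omega=\mathbb E\,h_\omega(Z,Z'),\qquad \sigma_\omega^2=4\operatorname{Var}\big(\mathbb E[h_\omega(Z,Z')\mid Z]\big),\qquad J_\omega=\eta_\omega/\sigma_\omega .$$
We set $0/0=0$, and otherwise $x/0=\pm\infty$ according to the sign of $x$. Given $z_1,\dots,z_n$ with $n\ge2$, write $H_{ij}=h_\omega(z_i,z_j)$. The estimators of Zhang et al. (2024) are
$$\hat\eta_\omega=\frac{\sum_{i\ne j}H_{ij}}{n(n-1)},\qquad 
\hat\sigma^2_\omega=\frac4{n^3}\sum_i\Big(\sum_jH_{ij}\Big)^2-\frac4{n^4}\Big(\sum_{i,j}H_{ij}\Big)^2,\qquad 
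\hat J_{\lambda,\omega}=\frac{\hat\eta_\omega}{\sqrt{\hat\sigma_\omega^2+\lambda}}.$$

**Deep kernel.** Let $\hat f$ be a frozen feature extractor, $\phi$ a trainable map and $\epsilon\in(0,1)$. For Gaussian kernels $\kappa,q$ with bandwidths $\sigma_\phi,\sigma_q$, the deep kernel is
$$k_\omega(x,y)=\big[(1-\epsilon)\,\kappa\big(\phi(\hat f(x)),\phi(\hat f(y))\big)+\epsilon\big]\,q\big(\hat f(x),\hat f(y)\big).\tag{1}$$

**Assumptions.** The earlier analysis uses three conditions.

**(A)** The kernels are measurable and symmetric, and $|k_\omega|\le\nu$.

**(B)** $\Omega$ lies in a ball of radius $R$ in a normed space of dimension $D\ge1$.

**(C)** $\|k_\omega-k_{\omega'}\|_\infty\le L\|\omega-\omega'\|$.

Under (B) and (C) we take $LR\ge\nu$, enlarging $L$ if necessary. We write
$$\bar\Omega_s=\{\omega:\sigma_\omega\ge s\},\qquad \bar\Omega_{s,B}=\{\omega\in\bar\Omega_s:|J_\omega|\le B\}.$$
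The letters $c,C$ denote positive absolute constants. Events involving suprema over $\Omega$ are assumed measurable.

### 2.2 Small-Variance Problem of Existing Bounds

The choice $\lambda=n^{-1/3}$ cannot give a faster rate. For IID data and a fixed kernel with $\sigma_\omega>0$, both $\hat\eta_\omega$ and $\hat\sigma_\omega$ are root-$n$ consistent. Hence $n^{1/3}(\hat J_{\lambda,\omega}-J_\omega)\to-J_\omega/(2\sigma_\omega^2)$ in probability.

Leman et al. (2026) avoid this bias by noting that $\hat\sigma_\omega^2\ge s^2/2$ on $\bar\Omega_s$ for large $n$, which permits a smaller $\lambda$. The variance bound of Zhang et al. (2024), however, has order $\nu^2/\sqrt n$ no matter how small $\sigma_\omega$ is. Combining the two costs a factor $(\nu/s)^3$ and requires $n\gtrsim D(\nu/s)^4$.

### 2.3 Concentration Mechanism of the Standard Deviation

We instead bound $|\hat\sigma_\omega-\sigma_\omega|$ over the entire class, using two observations.

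**First**, two independent empirical measures can be written as $\mu+W$ and $\mu-W$, where $W$ is a sum with random signs. The quadratic terms in $W$ cancel from the difference of the two numerators. The standard deviations are also controlled by processes that are linear in $W$.

**Second**, when chaining these processes, we represent each cell by its kernel of *least variance*. The variance along the chain leading to $\omega$ then never exceeds the variance at $\omega$. It cancels the small denominator that would otherwise require a floor.

## 3 Proposed Methods

### 3.1 Problem Definition

**Problem Definition.** *The pairs $z_1,\dots,z_n$ are divided into fixed, mutually independent groups of size at most $b$. Their laws and their dependence within groups are arbitrary. Put $\Pi=\frac1n\sum_i\mathrm{Law}(z_i)$ and $N=n/b$. The goals are to estimate $J_\omega$ uniformly and to select a kernel with large $J_\omega$.*

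A group can model a pair of paragraphs. If each $x_i\sim\mathbb P$ is independent of $y_i\sim\mathbb Q_i$, then $\Pi=\mathbb P\otimes\mathbb Q$ with $\mathbb Q=\frac1n\sum_i\mathbb Q_i$. This allows any number of LLMs. The IID setting has $N=n$.

**Complexity of the class.** For $S\subset\mathcal X$, let $d_S(\omega,\omega')=\max_{x,x'\in S}|k_\omega(x,x')-k_{\omega'}(x,x')|$. Let $M(u)$ be the least integer such that, whenever $|S|\le4n$, the set $\Omega$ splits into at most $M(u)$ cells of $d_S$-diameter at most $u$. Fix $\delta\in(0,1/2]$ and a nonincreasing function
$$\mathcal E(u)\ge\log\frac{M(u)(2+\nu/u)}{\delta}$$
whose square root is integrable at zero. Define
$$\Psi(r)=\frac1{\sqrt N}\int_0^r\sqrt{\mathcal E(u)}\,du,\qquad \gamma=\Psi(\nu).$$
Then $\Psi$ is increasing and $\Psi(r)/r$ is nonincreasing. Since $\mathcal E\ge\log4$, we also have $\Psi(r)\ge r/\sqrt N$.

### 3.2 Uniform Bound for MMD-MP

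**Proposition 1 (Uniform concentration of both moments).** *Under (A), there is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta$, every $\omega\in\Omega$ satisfies*
$$|\hat\sigma_\omega-\sigma_\omega|\le C_0\gamma,\qquad |\hat\eta_\omega-\eta_\omega|\le C_0\Psi(\sigma_\omega\vee\gamma).\tag{2}$$

**Theorem 1 (Uniform bound without a variance floor).** *Assume (A) and put $r_\omega=\sigma_\omega\vee\gamma$. On the event (2), for all $\lambda\ge\gamma^2$ and all $\omega$ with $\sigma_\omega>0$,*
$$|\hat J_{\lambda,\omega}-J_\omega|\le C\left[\frac{\Psi(r_\omega)}{r_\omega}+|J_\omega|\Big(\frac{\gamma}{r_\omega}+\frac{\lambda}{r_\omega^2}\Big)\right].\tag{3}$$
*If $\sigma_\omega\ge2C_0\gamma$, then (3) holds for every $\lambda\ge0$.*

To specialize this to (A)–(C), define
$$t_r=D\log\Big(2+\frac{LR}{r}\Big)+\log\frac1\delta,\qquad
\mathfrak r(s,B)=\min\left\{B,\ \sqrt{\frac{t_s}{N}}+\frac{B\nu}{s}\sqrt{\frac{t_\nu}{N}}\right\}.$$

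**Corollary 1 (Lipschitz classes).** *Under (A)–(C), one may take $\mathcal E(u)=3t_u$, and then $r\sqrt{t_r/N}\le\Psi(r)\le3r\sqrt{t_r/N}$. Set $\lambda=9\nu^2t_\nu/N$. With probability at least $1-\delta$, simultaneously for all $s\in(0,\nu]$ and $B>0$,*
$$\sup_{\omega\in\bar\Omega_s}|\hat J_{\lambda,\omega}-J_\omega|\le C\,\frac\nu s\min\Big\{1,\frac\nu s\sqrt{\frac{t_\nu}{N}}\Big\},\tag{4}$$
$$\sup_{\omega\in\bar\Omega_{s,B}}\big|[\hat J_{\lambda,\omega}]_B-J_\omega\big|\le C\,\mathfrak r(s,B),\tag{5}$$
*where $[\,\cdot\,]_B$ denotes clipping to $[-B,B]$.*

**Remark 1.** Bound (4) uses the estimator and assumptions of Zhang et al. (2024), with only $\lambda$ changed. It has no factor $\log n$ and depends on $L$ only logarithmically. Moreover, the first term in (3) is at most $3\sqrt{t_{\nu/\sqrt N}/N}$ for every kernel. Thus, apart from a logarithm, small variance affects only the relative error.

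### 3.3 Exploring the Bound for Kernel Selection

We propose to maximize the lower confidence bound
$$\underline J_\omega=\min_{\pm}\ \frac{\hat\eta_\omega-C_0\Psi(\hat\sigma_\omega+C_0\gamma)}{(\hat\sigma_\omega\pm C_0\gamma)_+}.\tag{6}$$
Both signs are needed because the MMD-MP numerator can be negative. The objective involves neither $s$ nor $B$.

**Theorem 2 (Oracle inequality).** *Assume (A), and let $\hat\omega$ maximize (6) over all of $\Omega$. On the event (2), every $\omega$ with $\sigma_\omega\ge4C_0\gamma$ satisfies*
$$J_{\hat\omega}\ge J_\omega-6C_0\,\frac{\Psi(\sigma_\omega)+|J_\omega|\gamma}{\sigma_\omega}.$$
*For an approximate maximizer, the optimization error is subtracted on the right. If (B) and (C) also hold, $\mathcal E(u)=3t_u$, and $\Omega=\bar\Omega_{s,B}$, then $\sup_\omega J_\omega-J_{\hat\omega}\le C\,\mathfrak r(s,B)$ for an exact maximizer.*

## 4 Results on Specific Kernel Classes

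### 4.1 Optimality on Lipschitz Classes

Selecting one good kernel could in principle be easier than estimating $J$ everywhere. The next theorem shows that the two tasks have the same minimax rate.

**Theorem 3 (Minimax lower bound).** *Fix a $D$-dimensional normed space and integers $N,b\ge1$. Let $LR\ge\nu$, $0<s\le\nu/48$, $0<B\le4\nu/s$ and $0<\delta<1/16$. There exist a finite class satisfying (A)–(C), whose members are $\nu$ times kernels of the form (1), and a finite family of pairs $(\mathbb P,\mathbb Q)$ with the following properties.*

*Under each pair, every kernel has $\sigma_\omega\ge s$ and $0<J_\omega\le B$. Let the data be $N$ IID draws from $\mathbb P\otimes\mathbb Q$, each repeated $b$ times. Then, for every selection rule $\tilde\omega$ and every estimator $\tilde J$,*
$$\max_{(\mathbb P,\mathbb Q)}\Pr\Big(\max_\omega J_\omega-J_{\tilde\omega}\ge c\,\mathfrak r(s,B)\Big)>\delta,\qquad
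\max_{(\mathbb P,\mathbb Q)}\Pr\Big(\max_\omega|\tilde J_\omega-J_\omega|\ge c\,\mathfrak r(s,B)\Big)>\delta.$$
*For $B=4\nu/s$, the same conclusions hold for the MMD-D criterion with a class of rank-one kernels.*

The case $b=1$ is the IID setting. Since $|J_\omega|\le4\nu/s$ on $\bar\Omega_s$, the range of $B$ covers every signal level. Taking $B=4\nu/s$ shows that (4) is optimal.

### 4.2 Width-Independent Bound for Deep Kernels

**Corollary 2.** *In (1), suppose $\|\hat f(x)\|_2\le r_0$. Let $\phi$ range over bias-free ReLU networks of depth $\Lambda$ with $d_\phi$ outputs, whose $l$-th weight matrix has Frobenius norm at most $F_l$. Let $\epsilon$, $\sigma_q>0$ and $\sigma_\phi\ge\sigma_0>0$ also be trainable. Put*
$$A=\max\Big\{1,\ \frac{r_0(1+\sqrt{2\Lambda\log2})}{\sigma_0}\prod_{l}F_l\Big\}.$$
*Then Theorems 1 and 2 hold with $\nu=1$ and*
$$\gamma\le C\,\frac{d_\phi A\log^2(2nd_\phi A)+\sqrt{\log(1/\delta)}}{\sqrt N}.$$
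*In particular, for $\lambda=\gamma^2$ and $s\le1$, the uniform error on $\bar\Omega_s$ is at most $C\gamma/s^2$, whatever the input dimension and hidden widths.*

## 5 Conclusion

For Lipschitz kernel classes, $\mathfrak r(s,B)$ is the minimax rate for both estimating and maximizing the MMD-MP criterion. The upper bounds follow from one concentration result, which also covers degenerate kernels, dependent multi-population data and networks of arbitrary width.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
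- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.
- Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland. On the hardness of conditional independence testing in practice. arXiv:2512.14000, 2025.
- R. Leman, B. Bozkurt, S. Tanji, A. Gretton and H. Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227, 2026.
- F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
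- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- D. J. Sutherland et al. Generative models and model criticism via optimized maximum mean discrepancy. *ICLR*, 2017.
- I. Tolstikhin, B. Sriperumbudur and B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*, 2016.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. van de Geer. On the uniform convergence of empirical norms and inner products, with application to causal inference. *Electron. J. Stat.*, 2014.
- A. Wei, M. Jalali and D. J. Sutherland. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. arXiv:2512.13997, 2025.
- N. Xu, F. Liu and D. J. Sutherland. Learning representations for independence testing. arXiv:2409.06890, 2024.
- S. Zhang, Y. Song, J. Yang, Y. Li, B. Han and M. Tan. Detecting machine-generated texts by multi-population aware optimization for maximum mean discrepancy. *ICLR*, 2024.

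# Appendix

## A Theoretical Analysis

We write $\mu F=\int F\,d\mu$ and $\|F\|_\mu=(\mu\|F\|^2)^{1/2}$, where $F$ may take values in a Hilbert space. We omit $\omega$ when it is fixed. For a signed measure $V$, let $g_V(z)=\int h(z,z')\,dV(z')$. For a probability measure $\mu$, let
$$\eta(\mu)=\mu g_\mu,\qquad \sigma(\mu)=2\operatorname{sd}_\mu(g_\mu),$$
where $\operatorname{sd}_\mu$ is the standard deviation under $\mu$. Thus $\eta=\eta(\Pi)$ and $\sigma=\sigma(\Pi)$.

The function $h$ is symmetric and $|h|\le4\nu$. The empirical measure $\hat\Pi$ therefore satisfies
$$\hat\sigma=\sigma(\hat\Pi),\qquad|\hat\eta-\eta(\hat\Pi)|\le8\nu/n.\tag{7}$$
We decompose it as $\hat\Pi=\sum_Gw_G\hat\Pi_G$, where $\hat\Pi_G$ is the empirical measure of group $G$ and $w_G=|G|/n\le1/N$. In particular, $\sum_Gw_G^2\le1/N$.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $\mu,\mu'$ be probability measures. Put $V=\mu'-\mu$, $f=g_\mu-\mu g_\mu$ and $v=\|f\|_\mu$. Then*
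$$\tfrac12|\sigma(\mu')-\sigma(\mu)|\le\|g_V\|_{\mu'}+|Vf|+|Vf^2|/v.$$

*Proof.* We have $\sigma(\mu)=2v$ and $\sigma(\mu')=2\operatorname{sd}_{\mu'}(f+g_V)$. Add the three inequalities
$$|\operatorname{sd}_{\mu'}(f+g_V)-\operatorname{sd}_{\mu'}(f)|\le\|g_V\|_{\mu'},\qquad
\big|\operatorname{sd}_{\mu'}(f)-\|f\|_{\mu'}\big|\le|\mu'f|=|Vf|,$$
$$\big|\|f\|_{\mu'}-v\big|=\frac{|Vf^2|}{\|f\|_{\mu'}+v}\le\frac{|Vf^2|}{v}.\qquad\square$$

**Lemma 2.** *For each fixed $\omega$,*
$$\mathbb E|\sigma(\hat\Pi)-\sigma|\le40\gamma,\qquad \mathbb E|\eta(\hat\Pi)-\eta|\le41\Psi(\sigma\vee\gamma).$$

*Proof.* Write $V=\hat\Pi-\Pi=\sum_Gw_GV_G$. The measures $V_G=\hat\Pi_G-\mathbb E\hat\Pi_G$ are independent and centered, with total variation norm at most $2$. For bounded real $F$, Jensen's inequality gives
$$\mathbb E(VF)^2\le\sum_Gw_G^2\,\mathbb E\,\hat\Pi_GF^2\le\Pi F^2/N.\tag{8}$$
Take $f$ and $v=\sigma/2$ as in Lemma 1 with $\mu=\Pi$. Since $v\le4\nu$ and $|f|\le8\nu$, (8) yields
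$$\mathbb E|Vf|\le v/\sqrt N\le4\nu/\sqrt N,\qquad \mathbb E|Vf^2|\le8\nu v/\sqrt N.$$

Next fix $i$ and condition on the group containing it. In the sum $g_V(z_i)=\sum_Gw_GV_Gh(z_i,\cdot)$, that group's term is fixed, while the other terms are independent and centered. Each term is bounded by $8\nu w_G$. Thus $\mathbb E\,g_V(z_i)^2\le64\nu^2/N$, and averaging over $i$ gives $\mathbb E\|g_V\|_{\hat\Pi}\le8\nu/\sqrt N$. Lemma 1 now bounds the first expectation by $40\nu/\sqrt N\le40\gamma$. This includes the case $v=0$, in which $Vf^2=0$ almost surely.

For the second expectation, expand
$$\eta(\hat\Pi)-\eta=2Vf+\sum_{G,G'}w_Gw_{G'}T_{GG'},\qquad T_{GG'}=\iint h\,dV_G\,dV_{G'}.$$
Here $|T_{GG'}|\le16\nu$, so the diagonal terms contribute at most $16\nu/N$. The off-diagonal terms for distinct unordered pairs are orthogonal, because some group occurs in only one of the pairs. The off-diagonal sum therefore has second moment at most $512\nu^2/N^2$. It follows that
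$$\mathbb E|\eta(\hat\Pi)-\eta|\le\frac{\sigma}{\sqrt N}+\frac{40\nu}{N}\le\Psi(\sigma)+40\Psi(\gamma).\qquad\square$$

**Lemma 3.** *Let $\hat\Pi'$ come from an independent copy of the sample. With probability at least $1-\delta/4$, for all $\omega$,*
$$|\sigma_\omega(\hat\Pi)-\sigma_\omega(\hat\Pi')|\le1540\gamma,\qquad
|\eta_\omega(\hat\Pi)-\eta_\omega(\hat\Pi')|\le240\,\Psi\big(\sigma_\omega(\hat\Pi')+385\gamma\big).$$

*Proof.* **Random signs.** For independent uniform signs $\xi_G$, put
$$\mu=\tfrac12(\hat\Pi+\hat\Pi'),\qquad \Delta_G=\tfrac12(\hat\Pi_G-\hat\Pi_G'),\qquad W=\sum_G\xi_Gw_G\Delta_G.$$
Swapping a group with its copy preserves the joint law. Hence $(\mu+W,\mu-W)$ is distributed as $(\hat\Pi,\hat\Pi')$. Also $0\le\mu\pm W\le2\mu$. From now on we condition on both samples.

For vectors $a_G$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives
$$\Pr\Big(\big\|\textstyle\sum_G\xi_Ga_G\big\|^2>2x\sum_G\|a_G\|^2\Big)\le2e^{-x}.$$
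Since $|\Delta_G|\le(\hat\Pi_G+\hat\Pi'_G)/2$, Jensen's inequality gives $\sum_Gw_G^2\|\Delta_GF\|^2\le\|F\|_\mu^2/N$. Therefore
$$\Pr\big(\|WF\|>\sqrt{2x/N}\,\|F\|_\mu\big)\le2e^{-x}.\tag{9}$$
We apply this to three families that do not depend on the signs:
$$\Phi_\omega(z)=h_\omega(\cdot,z)\in L_2(\mu),\qquad f_\omega=g_{\omega,\mu}-\mu g_{\omega,\mu},\qquad f_\omega^2.$$
Note that $W\Phi_\omega=g_{\omega,W}$. Put $v_\omega=\|f_\omega\|_\mu\le4\nu$.

**Choice of representatives.** Let $S$ consist of the at most $4n$ observed points, and identify each kernel with its Gram matrix on $S$. All the quantities above are continuous functions of this matrix.

For $j\ge0$, let $u_j=2^{-j}\nu$ and split $\Omega$ into at most $M(u_j)$ cells of diameter at most $u_j$. In the closure of each cell, which is compact, choose a matrix minimizing $v$. Write $\pi_j\omega$ for the representative of the cell containing $\omega$. Then
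$$d_S(\omega,\pi_j\omega)\le u_j,\qquad v_{\pi_j\omega}\le v_\omega.$$
For $j\ge1$, the matrices $\pi_j\omega$ and $\pi_{j-1}\omega$ are within $3u_j$. On the support of $\mu$, their functions $h$ differ by at most $12u_j$ and their functions $f$ by at most $24u_j$. Centering is a contraction in $L_2(\mu)$, so
$$\|\Phi_{\pi_j\omega}-\Phi_{\pi_{j-1}\omega}\|_\mu\le12u_j,\quad
\|f_{\pi_j\omega}-f_{\pi_{j-1}\omega}\|_\mu\le12u_j,\quad
\|f^2_{\pi_j\omega}-f^2_{\pi_{j-1}\omega}\|_\mu\le48u_jv_\omega.\tag{10}$$

At level $j$, apply (9) with $x=3\mathcal E(u_j)$ to the three functions at each representative and, if $j\ge1$, to all the differences in (10). There are at most $6M(u_j)^2$ such functions. The total failure probability is at most
$$12\delta^3\sum_{j\ge0}(2+2^j)^{-3}\le\delta^3\le\delta/4.$$
We work on the complementary event.

**Chaining.** Let $e_j=\sqrt{6\mathcal E(u_j)/N}$. Monotonicity of $\mathcal E$ gives $\sum_{i\ge j}u_ie_i\le5\Psi(u_j)$. At level zero we have $\|\Phi_{\pi_0\omega}\|_\mu\le4\nu$ and $\|f^2_{\pi_0\omega}\|_\mu\le8\nu v_\omega$. Telescoping with (10) gives
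$$\|g_{\omega,W}\|_\mu\le4\nu e_0+12\sum_{i\ge1}u_ie_i\le60\gamma,$$
$$|Wf_\omega^2|\le8\nu v_\omega e_0+48v_\omega\sum_{i\ge1}u_ie_i\le240v_\omega\gamma.$$
If $v_\omega>0$, let $j$ be the largest index with $v_\omega\le4u_j$. Then $u_j\le v_\omega\wedge\nu$, and telescoping from level $j$ gives
$$|Wf_\omega|\le v_\omega e_j+12\sum_{i>j}u_ie_i\le60\Psi(v_\omega\wedge\nu).$$
If $v_\omega=0$, then $Wf_\omega=0$ and the same bound holds.

Now apply Lemma 1, using $\|\cdot\|_{\mu\pm W}\le\sqrt2\|\cdot\|_\mu$:
$$|\sigma_\omega(\mu\pm W)-2v_\omega|\le2(60\sqrt2+60+240)\gamma\le770\gamma.$$
This proves the first claim and shows that $v_\omega\le\sigma_\omega(\mu-W)+385\gamma$. Finally, $h_\omega$ is symmetric and $W$ has total mass zero, so
$$\eta_\omega(\mu+W)-\eta_\omega(\mu-W)=4Wf_\omega.$$
The second claim follows. $\square$

*Proof of Proposition 1.* Take $C_0=2\cdot10^5$. Fix a sample for which (2) fails at some $\omega$, and put $r=\sigma_\omega\vee\gamma$. By Lemma 2 and Markov's inequality, the independent copy satisfies, with probability at least $1/2$,
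$$|\sigma_\omega(\hat\Pi')-\sigma_\omega|\le160\gamma,\qquad|\eta_\omega(\hat\Pi')-\eta_\omega|\le164\Psi(r).$$
Suppose the conclusions of Lemma 3 held as well. By (7), $\nu/n\le\Psi(r)$ and $\Psi(546r)\le546\Psi(r)$, we would have
$$|\hat\sigma_\omega-\sigma_\omega|\le1700\gamma,\qquad|\hat\eta_\omega-\eta_\omega|\le(8+240\cdot546+164)\Psi(r).$$
This contradicts the failure of (2). By Fubini's theorem, $\frac12\Pr(\text{(2) fails})\le\delta/4$. $\square$

### A.2 Proof of Theorem 1

Put $y=\sqrt{\hat\sigma^2+\lambda}$ and $r=\sigma\vee\gamma$. If $\sigma\ge2C_0\gamma$, then $y\ge\sigma/2$. Otherwise $\lambda\ge\gamma^2$ gives $y\ge\gamma$. In either case, $y\ge r/(2C_0)$. We also have $|y-\sigma|\le C_0\gamma+\lambda/y$. Substituting these bounds and (2) into
$$\Big|\frac{\hat\eta}{y}-J\Big|\le\frac{|\hat\eta-\eta|+|J|\,|y-\sigma|}{y}\tag{11}$$
proves (3). $\square$

### A.3 Proof of Corollary 1

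By comparison of volumes, a maximal $u/(2L)$-separated subset of $\Omega$ has at most $(1+4LR/u)^D$ points. Assigning each parameter to a nearest such point gives $M(u)\le(2+LR/u)^{2D}$. Since $LR\ge\nu$, the choice $\mathcal E(u)=3t_u$ is admissible.

Because $t_r\ge D\log2$, for $u\le r$ we have
$$t_u\le t_r\big(1+\log_2(r/u)\big)\le(r/u)^2t_r.\tag{12}$$
Monotonicity and Jensen's inequality then give
$$r\sqrt{t_r/N}\le\Psi(r)\le r\sqrt{3(1+1/\log2)\,t_r/N}\le3r\sqrt{t_r/N}.$$
Thus $\gamma^2\le\lambda\le9\gamma^2$, and so $\lambda/r_\omega^2\le9\gamma/r_\omega$. On $\bar\Omega_{s,B}$, Theorem 1 yields
$$|\hat J_{\lambda,\omega}-J_\omega|\le C\Big(\sqrt{t_s/N}+\frac{B\nu}{s}\sqrt{t_\nu/N}\Big).\tag{13}$$
Clipping does not increase this error and makes it at most $2B$. This proves (5).

If $(\nu/s)\sqrt{t_\nu/N}\le1$, then (4) follows from (12) and (13) with $B=4\nu/s$. Otherwise $\sqrt\lambda>s$, so both $|\hat J_{\lambda,\omega}|$ and $|J_\omega|$ are at most $4\nu/s$, and (4) holds again. $\square$

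### A.4 Proof of Theorem 2

Let $x$ be the numerator in (6), and let $y_\pm$ be the two denominators. On (2), we have $y_-\le\sigma\le y_+$ and $y_+\ge\sigma\vee\gamma$. Hence $x\le\eta$. Since $y\mapsto x/y$ is monotone on $[0,\infty)$, every kernel satisfies $\underline J\le x/\sigma\le J$.

If $\sigma\ge4C_0\gamma$, then $|y_\pm-\sigma|\le2C_0\gamma\le\sigma/2$ and
$$|x-\eta|\le C_0\Psi(\sigma)+C_0\Psi(2\sigma)\le3C_0\Psi(\sigma).$$
Applying (11) with $x,y_\pm$ in place of $\hat\eta,y$ gives $\underline J\ge J-6C_0(\Psi(\sigma)+|J|\gamma)/\sigma$. The oracle inequality follows from $J_{\hat\omega}\ge\underline J_{\hat\omega}\ge\underline J_\omega$. An optimization error enters only in the last step.

For the final assertion, the regret is always at most $2B$. If $s\ge4C_0\gamma$, combine this with the oracle inequality and the bounds on $\Psi$ in Corollary 1. If $s<4C_0\gamma$, then $\mathfrak r(s,B)\ge B/(12C_0)$, so the bound $2B$ suffices. $\square$

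### A.5 Proof of Theorem 3

A maximizer of $\tilde J$ has regret at most $2\max_\omega|\tilde J_\omega-J_\omega|$. It therefore suffices to treat selection.

**Parameters.** Fix an amplitude $a\in[24s,\nu/2]$, to be chosen at the end, and set
$$p=(8s/a)^2\le\tfrac19,\qquad m=\lfloor D\log_2(LR/a)\rfloor,\qquad \ell=\max\{m,\log(1/\delta)\},$$
$$\beta=\min\Big\{\frac B3,\frac1{2\sqrt p}\Big\},\qquad
\tau=\min\Big\{\frac12,\ \frac{\beta}{2\sqrt p},\ \frac14\sqrt{\frac{\ell}{Np}}\Big\}.$$
Since $LR/a\ge2$, we have $m\ge1$ and
$$m\ge\tfrac12D\log_2(LR/a)\ge\tfrac13D\log(2+LR/a).$$
Hence $\ell\ge t_a/4$.

**Distributions.** Let $\mathcal X\subset\mathbb R^2$ consist of $x_0=0$ and distinct points $y_0$ and $y_{i,e}$ on the unit circle, where $1\le i\le m$ and $e=\pm1$. Let $\mathbb P$ be the point mass at $x_0$. For $\theta\in\{\pm1\}^m$, define
$$\mathbb Q_\theta(y_0)=1-2p,\qquad\mathbb Q_\theta(y_{i,e})=\frac pm(1-\tau e\theta_i).$$
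For $\zeta\in\{\pm1\}^m$, let $A_\zeta=\{y_{i,\zeta_i}:i\le m\}$. With $d_H$ denoting Hamming distance,
$$\rho:=\mathbb Q_\theta(A_\zeta)=p\big(1-\tau+2\tau\, d_H(\zeta,\theta)/m\big).\tag{14}$$

**Kernels.** In (1), let $\hat f$ be the identity, $\epsilon=1/4$ and $\sigma_\phi=1$. Choose $\sigma_q$ so that $q(x_0,y)=4/5$ on the unit circle. Put $\phi_\zeta(x_0)=0$, and define $\phi_\zeta(y)\ge0$ at the other points by
$$e^{-\phi_\zeta(y)^2/2}=\frac12+\frac{5a}{24\nu}\big(\mathbf 1_{A_\zeta}(y)-p-\beta\sqrt p\big)\in\Big[\frac14,\frac34\Big].$$
Let $k_\zeta$ be $\nu$ times the resulting kernel. For $y\ne x_0$,
$$k_\zeta(x_0,y)=\frac\nu2+\frac a8\big(\mathbf 1_{A_\zeta}(y)-p-\beta\sqrt p\big).$$

The map $w\mapsto\sqrt{-2\log w}$ is $3$-Lipschitz on $[1/4,3/4]$, so $\|\phi_\zeta-\phi_{\zeta'}\|_\infty\le5a/(8\nu)$. Since $w\mapsto e^{-w^2/2}$ is $1$-Lipschitz,
$$\|k_\zeta-k_{\zeta'}\|_\infty\le\nu\cdot\frac34\cdot2\cdot\frac{5a}{8\nu}\le a.$$
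By comparison of volumes, a maximal $a/L$-separated subset of the parameter ball has at least $(LR/a)^D\ge2^m$ points. Assign the kernels to $2^m$ of these points, and let these points form $\Omega$. Then (A)–(C) hold.

**The criterion.** Almost surely, $h_\zeta(z,z')=\nu-k_\zeta(x_0,y)-k_\zeta(x_0,y')$. Therefore
$$\eta_\zeta=\frac a4(\beta\sqrt p+p-\rho),\qquad\sigma_\zeta=\frac a4\sqrt{\rho(1-\rho)},\qquad
J_\zeta=\psi(\rho):=\frac{\beta\sqrt p+p-\rho}{\sqrt{\rho(1-\rho)}}.$$
For $|\rho-p|\le p\tau$, we have $\rho\le1/6$ and $p/4\le\rho(1-\rho)\le3p/2$. The numerator of $\psi$ then lies in $[\beta\sqrt p/2,\,3\beta\sqrt p/2]$. It follows that $\sigma_\zeta\ge s$ and $0<J_\zeta\le3\beta\le B$. On the same interval,
$$-\psi'(\rho)=\frac1{\sqrt{\rho(1-\rho)}}+\frac{(\beta\sqrt p+p-\rho)(1-2\rho)}{2(\rho(1-\rho))^{3/2}}\ge\frac{\sqrt p+\beta}{12p}.$$
By (14), the best kernel is $k_\theta$. Whenever $d_H(\zeta,\theta)\ge m/8$,
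$$J_\theta-J_\zeta\ge\frac{\tau(\sqrt p+\beta)}{48}\ge c\min\Big\{\beta,\ \Big(1+\frac\beta{\sqrt p}\Big)\sqrt{\frac{t_a}{N}}\Big\}.\tag{15}$$

**Testing.** We show that every rule $\tilde\zeta$ has $\Pr_\theta(d_H(\tilde\zeta,\theta)\ge m/8)>\delta$ for some $\theta$. Repeating observations adds no information, and
$$\mathrm{KL}(\mathbb Q_\theta^{N}\|\mathbb Q_{\theta'}^{N})=d_H(\theta,\theta')\,\frac{2Np\tau}{m}\log\frac{1+\tau}{1-\tau}
\le d_H(\theta,\theta')\frac{8Np\tau^2}{m}\le d_H(\theta,\theta')\frac{\ell}{2m}.$$
We use the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemmas 2.5 and 2.6). The two error probabilities of any test sum to at least $1-\mathrm{TV}$.

If $\ell=m$, parameters differing in one coordinate have $\mathrm{TV}\le1/2$. For uniform $\theta$, each coordinate of $\tilde\zeta$ is then wrong with probability at least $1/4$. Thus $\mathbb E\,d_H\ge m/4$, which implies $\Pr(d_H\ge m/8)\ge1/8>\delta$.

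If $\ell=\log(1/\delta)$, compare $\theta$ with $-\theta$. Every $\zeta$ is at distance at least $m/2$ from one of them. Under at least one of these two parameters, the event $d_H\ge m/2$ therefore has probability at least $\frac14e^{-\ell/2}=\sqrt\delta/4>\delta$.

**Choice of amplitude.** Put $T_1=\sqrt{t_s/N}$ and $T_2=(B\nu/s)\sqrt{t_\nu/N}$.

If $T_2\ge T_1$, take $a=\nu/2$. Then $\sqrt p=16s/\nu$, $\beta\ge B/128$ and $t_a\ge t_\nu$. So (15) is at least $c\min\{B,T_2\}$.

If $T_1>T_2$, then (12) forces $B<1$. Take $a=24s$. Now $\beta=B/3$, and $t_a\ge t_s/6$ by (12). So (15) is at least $c\min\{B,T_1\}$.

In both cases the regret is at least $c\,\mathfrak r(s,B)$.

**The MMD-D criterion.** For $B=4\nu/s$, the choice above is $a=\nu/2$, and $\beta\sqrt p=1/2$. Replace the kernels by
$$k_\zeta(x,x')=\tfrac\nu2\chi_\zeta(x)\chi_\zeta(x'),\qquad\chi_\zeta(x_0)=p+\tfrac12,\qquad\chi_\zeta(y)=\mathbf 1_{A_\zeta}(y)\quad(y\ne x_0).$$
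They take values in $[0,a]$, so (A)–(C) still hold. Put $d=p+\frac12-\rho\ge\frac14$. The MMD-D quantities are $\eta_\zeta=\nu d^2/2$ and $\sigma_\zeta=\nu d\sqrt{\rho(1-\rho)}\ge s$. Hence $J_\zeta=\psi(\rho)/2$, and the same argument applies. $\square$

### A.6 Proof of Corollary 2

Let $\mathcal F$ be the class of coordinate functions of $\phi\circ\hat f/\sigma_\phi$. Its members take values in $[-A,A]$. We use two published results.

- By Golowich et al. (2018, Theorem 1), scalar ReLU networks with the stated norm bounds have Rademacher complexity at most $r_0(1+\sqrt{2\Lambda\log2})\prod_lF_l/\sqrt m$ on any $m$ inputs. For $\mathcal F$, this gives $A/\sqrt m$.
- By Alon et al. (1997), a $[0,1]$-valued class with fat-shattering dimension at most $d$ at scale $\alpha/4$, where $\alpha<1$, has on any $m$ points a sup-norm $\alpha$-cover of log-size at most $C(1+d)\log^2(2m/\alpha)$.

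Shattering $m$ points with margin $\alpha$ forces Rademacher complexity at least $\alpha$. The fat-shattering dimension of $\mathcal F$ at scale $\alpha$ is thus at most $(A/\alpha)^2$. For $\alpha\le1$, after rescaling, $\mathcal F$ has an $\alpha$-cover on $4n$ points of log-size at most $C(A/\alpha)^2\log^2(2nA/\alpha)$.

Let $u\le1$, and cover each of the $d_\phi$ coordinates at scale $\alpha=u/(12\sqrt{d_\phi})$. Within a resulting cell, the factor $\kappa$ varies by at most $4\sqrt{d_\phi}\,\alpha=u/3$. The range of $\epsilon$ splits into at most $1+3/u$ intervals of length at most $u/3$.

Every entry of the Gram matrix of $q$ is nondecreasing in $\sigma_q$, and the entries sum to at most $16n^2$. Grouping by this sum gives at most $1+48n^2/u$ cells on which each entry varies by at most $u/3$.

Since $|k-k'|\le|\kappa-\kappa'|+|\epsilon-\epsilon'|+|q-q'|$, we obtain
$$\log M(u)\le C(d_\phi A/u)^2\log^2(2nd_\phi A/u).$$
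Rounding the entries of the Gram matrix also gives $\log M(u)\le16n^2\log(1+1/u)$.

Take $\mathcal E(u)=\log(M(u)(2+1/u)/\delta)$. Integrating with the first bound on $[1/n,1]$ and the second on $(0,1/n)$ gives the stated estimate of $\gamma$. The last assertion follows from (3), using $|J_\omega|\le4/s$ and $\Psi(r_\omega)/r_\omega\le\Psi(s)/s\le\gamma/s$. $\square$

## B Related Work

### B.1 Kernel Learning for Two-Sample Tests

Gretton et al. (2012) and Sutherland et al. (2017) select kernels through a signal-to-noise ratio. Liu et al. (2020) prove its uniform convergence for deep kernels. Their argument was adapted to MMD-MP (Zhang et al., 2024), independence testing (Xu et al., 2024), general second-order U-statistics (He et al., 2025) and unequal sample sizes (Wei et al., 2025).

The closest result to ours is that of Leman et al. (2026), who obtain the exponent $1/2$ for their criterion. They also bound a regularized criterion over the whole class when $\lambda$ is bounded away from zero. Ni and Huo (2024) prove uniform concentration for unnormalized kernel statistics. The lower bounds of Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026) concern a discrepancy with a fixed kernel. We know of no earlier matching bounds for estimating or maximizing the MMD-D or MMD-MP ratio.

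### B.2 Concentration and Lower Bounds

Our proofs use the classical second-sample argument of Vapnik and Chervonenkis, Dudley's chaining, and the testing arguments of Assouad and Le Cam. Controlling the sample standard deviation directly, and optimizing a variance-sensitive confidence bound, follow Maurer and Pontil (2009). Van de Geer (2014) bounds empirical norms through sup-norm entropy on finite sets. The passage from Rademacher complexity to such entropy in Appendix A.6 follows Srebro et al. (2010). Placing the unknown parameter on rare atoms goes back to Ehrenfeucht et al. (1989).

## C Discussions and Future Directions

This paper is theoretical and reports no experiments. The constant $C_0$ has not been optimized, and practical use of (6) would require a smaller one. Theorem 3 is a worst-case statement over classes satisfying (A)–(C). A particular architecture may admit a better rate, and we do not claim that Corollary 2 is sharp. Finally, our treatment of dependence concerns training. Calibrating the subsequent permutation test on dependent sentences is a separate problem.
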